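# Pairwise Seeds Are Worth More Than Pairwise Masks: The Exact Price of Collusion in One-Upload Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight private federated learning (FL) gives each pair of clients a shared seed and asks each client for one upload. Existing schemes turn the seeds into canceling masks. If only a fraction $p$ of the clients is honest, they multiply the noise variance by $1/p$. We show that the optimal factor, over all protocols with pairwise seeds and one upload, is $1/\max\{p,\,3p^2-2p^3\}$. The result holds under concentrated differential privacy, in high dimension, for $N\to\infty$ clients and $o(N)$ stragglers. Without stragglers we obtain the optimal constant for every $N$. Our scheme lets three clients generate noise that none of them can remove, using the phase of a product of three inner products. Our converse allows arbitrary encoders, decoders and message lengths. It shows that pairwise Gaussian masks are optimal, for every distribution of the number of stragglers, when at least half of the clients collude. With an honest majority and many clients, they lose a factor of up to $9/8$, and no more.

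## I. Introduction

### A. Background and Motivations

In FL with an untrusted server, the clients must produce the noise needed for differential privacy (DP). Hong, Lin and Duan [1] do this with few resources. In their scheme, LightDP-FL, each client adds an individual Gaussian noise term and Gaussian masks derived from pairwise seeds. It uploads once, and the server averages whatever arrives.

Suppose that $C$ of the $N$ clients may collude with the server, and put $p=1-C/N$. There are two standard ways to defend against them.

- *Add more noise.* Colluders can subtract their own noise, so the variance is multiplied by $1/p$. This happens in LightDP-FL, in CorDP-DME [2], and in secure aggregation with distributed noise [3], [4].
- *Sample the noise jointly.* An honest majority can generate noise that no coalition knows [5]. This uses rounds of interaction, which lightweight schemes are designed to avoid.

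In LightDP-FL without stragglers, the seeds cancel and contribute nothing to the noise in the aggregate. This suggests a question: *can the same seeds and the same single upload give better protection against collusion, and if so, by how much?*

**Table I.** Error relative to a trusted curator, for large $N$ and $S=o(N)$ stragglers.

| Scheme | One upload | Relative error |
|---|---|---|
| Local noise | yes | $N$ |
| Secure aggregation with distributed noise | no | $1/p$ |
| Joint sampling, $p>1/2$ | no | $1$ |
| LightDP-FL, CorDP-DME | yes | $(1+\sqrt{\mathbb ES})^2/p$ |
| This paper, with matching converse | yes | $(1+\sqrt{\mathbb ES})^2/\max\{p,3p^2-2p^3\}$ |

### B. Contributions

We give a scheme, TriDP-FL, in which triples of clients generate the noise. The noise of a triple stays hidden unless two of its members collude. The useful fraction of the noise is therefore $3p^2-2p^3$ in place of $p$. For a small colluding fraction $q$, the excess variance falls from about $q$ to about $3q^2$, and a single colluder costs nothing.

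We then prove that no protocol does better. We decompose the error of an arbitrary protocol into orthogonal components indexed by graphs on the clients. A component protects the honest clients only if they cover its graph and contain one of its edges. The best graph is always a single loop or a triangle. These two cases correspond to LightDP-FL and TriDP-FL.

Section II reviews earlier work, and Section III fixes the model. Section IV describes the scheme, and Section V states the results. Section VI evaluates them numerically, and Section VII concludes. The main proofs are in the appendices.

## II. Related Work

### A. Distributed Noise Generation

**Correlated noise.** Pairwise Gaussian masks appear in GOPA [6], DECOR [7] and [1], [2]. The closest converse is that of Vithana et al. [2], who optimize the noise covariance for additive encoders and linear decoders under dropouts and collusion. Pathegama et al. [8] reach central accuracy with general correlated noise, but do not address how to generate it. Chan, Shi and Song [9] tolerate failures in one round, with squared error roughly linear in their number.

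**Noise from shared keys.** Eriguchi et al. [10] derive noise shares from pre-distributed keys. Wang et al. [11] show that a variance factor of $3$ is optimal for three servers whose noise is generated without communication and verified by replication. Our clients are semi-honest, so that bound does not apply.

**Generic encodings.** If three seeds and the server are viewed as four parties, our triple must withstand a coalition of three of them. The general quadratic encodings of Applebaum et al. [12] tolerate only two out of four. We use a direct construction based on the Bargmann invariant [13].

### B. Lower Bounds

Beimel, Nissim and Omri [14] bound the error of private summation with limited communication. Kairouz, Oh and Viswanath [15] treat coalitions of all but one party.

Our converse combines several known ideas:

- the residual-function attack on non-interactive computation [16];
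- the Hoeffding decomposition [17], used as in variance-drop arguments [18];
- bounds on input–output correlation [19], [20];
- the singular-value bound for linear queries [21].

To our knowledge, the reduction to an extremal graph problem, the three-client noise generator and the resulting constant are new.

## III. System Model and Problem Statement

### A. System Model

We study one aggregation round. Client $i\in\mathcal N=\{1,\dots,N\}$ holds a local parameter $x_i\in\mathbb R^d$.

There are independent seeds $R_e$, indexed by sets $e\subseteq\mathcal N$ with $|e|\le2$, whose distributions are chosen by the protocol. The seed $R_\emptyset$ is public. Every other $R_e$ is known to exactly the members of $e$. Client $i$ uploads one message, which is any measurable function of $x_i$ and the seeds it knows.

As in [1], the number $S$ of stragglers has a distribution $g$ on $\{0,\dots,\bar S\}$. The straggler set $\mathcal S$ is uniform given its size and independent of the seeds. The server receives the uploads of $\mathcal A=\mathcal N\setminus\mathcal S$. It computes an estimate $\hat x_{\mathcal A}$ from these uploads, $\mathcal A$ and $R_\emptyset$. The error of the protocol is
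$$
\mathcal E=\sup_{x\in\mathbb R^{Nd}}\mathbb E\Big\|\hat x_{\mathcal A}-\frac1{|\mathcal A|}\sum_{i\in\mathcal A}x_i\Big\|_2^2 .
$$
The estimate may be biased. The parameters have bounded sensitivity but are not confined to a known ball.

### B. Attack Model

All parties follow the protocol. The server colludes with an unknown set $\mathcal C$ of at most $C$ clients. Its *view* consists of $R_\emptyset$, all seeds $R_e$ with $e\cap\mathcal C\ne\emptyset$, and all $N$ uploads. All uploads are included because privacy must also hold when nobody straggles. The adversary is computationally unbounded. We write $n=N-C$ and assume $\bar S<n$.

### C. Problem Statement

Fix a sensitivity $\Delta>0$, a budget $\rho>0$ and an order $\bar\alpha\in(1,\infty)$. Let $D_\alpha$ denote Rényi divergence.

**Definition 1** (truncated concentrated DP [22])**.** A protocol is *private* if
$$D_\alpha\big(\text{view on }x'\,\|\,\text{view on }x\big)\le\rho\alpha\qquad(1<\alpha<\bar\alpha)$$
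whenever $x$ and $x'$ differ only at one client $i\notin\mathcal C$ and $\|x_i-x_i'\|_2\le\Delta$.

Our error bounds do not depend on $\bar\alpha$. A trusted curator meets the definition by adding Gaussian noise of variance $\sigma^2=\Delta^2/(2\rho)$ to each coordinate of the sum. We seek the infimum $\mathcal E^*$ of $\mathcal E$ over private protocols.

The answer involves the following quantities. Choose $C$ colluders uniformly among $M>C$ clients. Let $q_j$ be the probability that $j$ given clients all collude. For $M\ge3$, a given triple contains at most one colluder with probability
$$
\tau(M)=1-3q_2+2q_3=\Big(1-\frac CM\Big)\Big(1+\frac{C(M-2C)}{(M-1)(M-2)}\Big).
$$
Define
$$
\kappa(M)=1+\frac{C\,(M-2C)_+}{(M-1)(M-2)},\qquad \gamma(M)=\Big(1-\frac CM\Big)\kappa(M),
$$
with $\kappa(M)=1$ for $M\le2$. Thus $\gamma(M)=\max\{1-C/M,\tau(M)\}$ for $M\ge3$.

## IV. The Proposed TriDP-FL Scheme

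We describe one coordinate. The $d$ coordinates use independent randomness.

### A. Generation of Triangle Noise

Fix an integer $k\ge5$, reals $V>0$ and $\nu\in(0,1]$, and a repetition count $L$. Put $t=\sqrt{k/(2L)}$.

Label the members of a triple $1,2,3$, modulo $3$. From their pairwise seeds they draw independent uniform unit vectors $a_1,a_2,a_3\in\mathbb C^k$, so that client $j$ knows $a_j$ and $a_{j+1}$. Client $j$ privately draws $\theta_j\sim\mathrm N(0,V)$ and computes the *tag*
$$
z_j=e^{\mathrm it\theta_j}u_j+\nu\xi_j,\qquad u_j=a_j^*a_{j+1},
$$
where $\xi_j$ is a private standard complex Gaussian. This is repeated $L$ times, with the same $\theta_j$ and fresh $a_j,\xi_j$. From the tags, the server estimates $\theta=\theta_1+\theta_2+\theta_3$ by
$$
\hat\theta=\frac{k^2}{tL}\sum_{\ell=1}^L\operatorname{Im}\big(z_1^{(\ell)}z_2^{(\ell)}z_3^{(\ell)}\big).
$$

The estimation error $\theta-\hat\theta$ will be the triple's contribution to the DP noise. The server can estimate $\theta$ because the Bargmann invariant $u_1u_2u_3$ has a slightly nonuniform phase. Colluding with client $2$ gives almost no advantage. Given $a_2$ and $a_3$, the law of $(u_1,u_3)$ depends only on $u_2$, and client $2$'s tag already supplies this factor.

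### B. Local Parameter Updates

Call $\mathcal A$ *admissible* if $|\mathcal A|\ge N-\bar S$. For each admissible set, fix a public weight vector $\varphi(\mathcal A)\in\mathbb R^m$, specified in Appendix C.

Every triple $T$ runs $m$ independent copies of the generator. This gives vectors $\theta_{T,j}$ and $\hat\theta_T$ in $\mathbb R^m$. In one message, client $j$ uploads its tags and, for each admissible $\mathcal A\ni j$, the value
$$
y_{j,\mathcal A}=x_j+\sum_{T:\,j\in T\subseteq\mathcal A}\langle\varphi(\mathcal A),\theta_{T,j}\rangle+\sum_{l\in\mathcal A\setminus\{j\}}r_{jl,\mathcal A}.
$$
Here $r_{jl,\mathcal A}=-r_{lj,\mathcal A}\sim\mathrm N(0,\sigma_{\rm K}^2)$ are independent pairwise masks. When $\bar S=0$, we take $m=1$, and the message is a LightDP-FL upload accompanied by tags.

### C. Global Aggregation

The server outputs
$$
\hat x_{\mathcal A}=\frac1{|\mathcal A|}\Big(\sum_{j\in\mathcal A}y_{j,\mathcal A}-\sum_{T\subseteq\mathcal A}\langle\varphi(\mathcal A),\hat\theta_T\rangle\Big).
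$$
The pairwise masks cancel, and only the estimation errors of the triples remain.

## V. Theoretical Analysis

### A. Privacy Analysis

The first lemma says that the generator has variance about $1$. It also hides a shift about as well as unit Gaussian noise does, even from one of its members.

**Lemma 1.** *For all $\eta,b>0$ there are $k,V,\nu,L$, depending only on $\eta,b,\bar\alpha$, with the following properties.*

*(a) $\mathbb E(\hat\theta-\theta)=0$ and $\mathbb E(\hat\theta-\theta)^2\le1+\eta$.*

*(b) Let $j\neq l$. Let $O$ consist of $\theta_1,\theta_2,\theta_3$, all tags, and all randomness known to client $l$. Let $O^v$ be $O$ with the entry $\theta_j$ increased by $v$ and the tags unchanged. Then*
$$D_\alpha(O^v\|O)\le(1+\eta)\,\alpha v^2/2\qquad(|v|\le b,\ 1<\alpha<\bar\alpha).$$

*Proof:* See Appendix A. ∎

We use these parameters with $b=\Delta/\sigma$. For a coalition of size $C$, call a triple *hidden* if it contains at most one colluder. There are $Q=\tau(N)\binom N3$ hidden triples. Let $Q(\mathcal A)$ be the number of them inside $\mathcal A$.

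**Lemma 2.** *Suppose that for every $\mathcal C$ of size $C$ and every $i\notin\mathcal C$ there is $w\in\mathbb R^m$ such that*
$$
Q(\mathcal A)\langle\varphi(\mathcal A),w\rangle=\mathbf 1[i\in\mathcal A]\ \text{ for all admissible }\mathcal A,\qquad (1+2\eta)Q\|w\|^2\le\sigma^{-2}. \tag{1}
$$
*Then TriDP-FL is private for all sufficiently large $\sigma_{\rm K}$.*

*Proof:* See Appendix B. ∎

### B. Accuracy Analysis

Choosing weights that satisfy (1) gives the upper bound.

**Proposition 1.** *If $N\ge3$ and $3\bar S<N\tau(N)$, then*
$$
\mathcal E^*\le\frac{d\sigma^2\,(1+\sqrt{\mathbb ES})^2}{(N-\bar S)^2\big(\sqrt{\tau(N)}-\sqrt{3\bar S/N}\big)^2}.
$$

*Proof:* See Appendix C. ∎

The converse rests on the following extremal property of loops and triangles.

**Lemma 3.** *Let $F$ be a graph on $M>C$ vertices, with loops allowed, and let $\mathcal C$ be a uniform set of $C$ vertices. The probability that no edge lies inside $\mathcal C$ and some edge is disjoint from $\mathcal C$ is at most $\gamma(M)$.*

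*Proof:* See Appendix D. ∎

For a positive function $f$, define
$$
\Gamma(f)=\frac1{n^2}\left(\sqrt{\mathbb E\frac{n-S}{(N-S)f(N-S)}}+\sqrt{\mathbb E\frac{(n-1)S}{(N-S)f(N-S)}}\right)^2 .
$$

**Proposition 2.** *For every $N,C,d$ and $g$,*
$$\mathcal E^*\ge d\sigma^2\,\Gamma(\kappa)-\Delta^2\,\mathbb E\frac1{N-S}.$$

*Proof:* See Appendix E. ∎

### C. Optimal Noise Variance

We compare with the best version of LightDP-FL. We therefore calibrate it by the exact Gaussian divergence, in place of the sufficient condition in [1].

**Proposition 3.** *The infimum of the error of private LightDP-FL is $\mathcal E_{\rm L}=d\sigma^2\Gamma(1)$.*

*Proof:* The error is linear in the variances. The privacy constraints bound diagonal entries of inverse covariance matrices, so they are convex. By averaging over permutations, we may use one individual variance $\sigma_{\rm U}^2$ and one pairwise variance $\sigma_{\rm K}^2$.

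After known masks are removed, the honest clients' noise has covariance $\sigma_{\rm U}^2I+\sigma_{\rm K}^2(nI-\mathbf 1\mathbf 1^\top)$, as in [1, Lemma 1]. Put $a=\sigma_{\rm U}^2$ and $a'=a+n\sigma_{\rm K}^2$. Privacy is equivalent to $1/a+(n-1)/a'\le n/\sigma^2$. The error is
$$
d\,\mathbb E\frac{\sigma_{\rm U}^2+S\sigma_{\rm K}^2}{N-S}=\frac dn(\mu_0a+\mu_1a'),\qquad \mu_0=\mathbb E\frac{n-S}{N-S},\quad\mu_1=\mathbb E\frac S{N-S}.
$$
Cauchy–Schwarz gives the stated value, at $a'/a=\sqrt{(n-1)\mu_0/\mu_1}$. This ratio is at least $1$ because $S\le n-1$. If $\mu_1=0$, let $a'\to\infty$. ∎

**Theorem 1.**

*(i) If $\bar S=0$, then for every $N$ and $C$,*
$$\frac1{\gamma(N)}-\frac{2\rho N}{d}\ \le\ \frac{N^2\mathcal E^*}{d\sigma^2}\ \le\ \frac1{\gamma(N)}.$$

*(ii) Let $N\to\infty$ with $n/N\to p\in(0,1]$, $\bar S=o(N)$ and $\rho N=o(d)$. Then*
$$\mathcal E^*=(1+o(1))\,\frac{d\sigma^2}{N^2}\cdot\frac{(1+\sqrt{\mathbb ES})^2}{\max\{p,\ 3p^2-2p^3\}}.$$
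*Moreover $\mathcal E_{\rm L}/\mathcal E^*\to\max\{1,3p-2p^2\}$, whose largest value is $9/8$, at $p=3/4$.*

*(iii) For every $g$, with $\bar\kappa=\max_{0\le s\le\bar S}\kappa(N-s)$,*
$$\Big(\frac1{\bar\kappa}-\frac{2\rho n}d\Big)\mathcal E_{\rm L}\le\mathcal E^*\le\mathcal E_{\rm L}.$$
*Here $\bar\kappa=1$ if $C\ge N/2$, and always $\bar\kappa\le9/8+O(1/(N-\bar S))$.*

*Proof:* All lower bounds come from Proposition 2. The upper bounds are the better of Propositions 1 and 3.

For (i), we have $\Gamma(\kappa)=1/(N^2\gamma(N))$ and $\Gamma(1)=1/(nN)$.

For (ii), both $(n-s)/(N-s)$ and $(n-1)/(N-s)$ tend to $p$, and $\kappa(N-s)\to\max\{1,3p-2p^2\}$, uniformly in $s\le\bar S$. Also $\tau(N)\to3p^2-2p^3$. The subtracted term in Proposition 2 has relative size $O(\rho N/d)$.

For (iii), use $\Gamma(\kappa)\ge\Gamma(1)/\bar\kappa$ and
$$\Gamma(1)\ge\frac{\mu_0+(n-1)\mu_1}{n^2}\ge\frac1n\,\mathbb E\frac1{N-S}.$$
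The bound on $\bar\kappa$ follows from $C(M-2C)\le M^2/8$. ∎

We record three further consequences.

- **Communication.** Let $\bar S=0$ and $C<N/2$. By Hoeffding's inequality and a union bound over coalitions, some list of $O(N/\eta^2)$ triples has hidden fraction at least $\tau(N)-\eta$ for every coalition. The proofs apply to this list, with $\varphi$ calibrated to the smallest hidden count. The upper bound in (i) is then met within a factor $1+O(\eta)$, with $O_{\eta,\rho,\bar\alpha}(d)$ real numbers per client on average. For $\bar S\ge1$, our upload is larger by a factor $N^{O(\bar S)}$.
- **Approximate DP.** The gain persists under exact $(\varepsilon,\delta)$ accounting. If the curator's Gaussian mechanism with variance $\sigma^2$ is $(\varepsilon,\delta)$-DP, then TriDP-FL is $(\varepsilon,\delta')$-DP for any $\delta'>\delta$ once $L$ is large (Appendix B). We prove the converse only for Definition 1.
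- **Larger groups.** If $C\ge N/2$, part (iii) remains true when independent seeds are shared by groups of any size. Indeed, for a hypergraph $F$, the complements of the sets counted in Lemma 3 pairwise intersect. They have size $M-C\le M/2$. By the Erdős–Ko–Rado theorem [23], they form at most a fraction $1-C/M$ of the sets of that size. Appendix E is otherwise unchanged.

## VI. Numerical Illustration

Table II evaluates Theorem 1(i) for $N=50$, the system size used in [1]. These values come from the formulas, not from training experiments. For $d\ge10^7$ and $\rho\le1$, the upper and lower bounds differ by at most $10^{-5}$.

**Table II.** Error relative to a trusted curator, for $N=50$ and $\bar S=0$.

| $C$ | 1 | 5 | 10 | 15 | 20 | 30 |
|---|---|---|---|---|---|---|
| LightDP-FL | 1.020 | 1.111 | 1.250 | 1.429 | 1.667 | 2.500 |
| Optimum | 1.000 | 1.024 | 1.109 | 1.267 | 1.536 | 2.500 |

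## VII. Conclusion

With pairwise seeds and one upload, the noise should come from single clients when at least half of them collude, and from triples otherwise. We determined the resulting error for $d\gg\rho N$ and $o(N)$ stragglers. With an honest majority and linearly many stragglers, our bounds leave a gap of at most $9/8+O(1/(N-\bar S))$. It remains open to close this gap, and to obtain the gain under stragglers with short uploads.

## Appendix A: Proof of Lemma 1

Put $P=u_1u_2u_3$. A uniform unit vector $a\in\mathbb C^k$ satisfies $\mathbb E\,aa^*=I/k$ and $\mathbb E(aa^*)^{\otimes2}=(I+\mathrm{Swap})/(k(k+1))$. Averaging over $a_1$ therefore turns $P$, $|P|^2$ and $P^2$ into
$$\frac{|u_2|^2}k,\qquad\frac{|u_2|^2+|u_2|^4}{k(k+1)},\qquad\frac{2|u_2|^4}{k(k+1)}.$$
Since $\mathbb E|u_2|^2=1/k$ and $\mathbb E|u_2|^4=2/(k(k+1))$,
$$
\mathbb EP=\frac1{k^2},\quad\mathbb E|P|^2=\frac{k+3}{k^2(k+1)^2},\quad\mathbb EP^2=\frac4{k^2(k+1)^2},\quad\mathbb E(\operatorname{Im}P)^2=\frac{k-1}{2k^2(k+1)^2}. \tag{2}
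$$

**Accuracy.** Condition on the $\theta_j$ and write $z=z_1z_2z_3$. Then
$$\mathbb Ez=e^{\mathrm it\theta}/k^2,\qquad|\mathbb Ez^2|=\mathbb EP^2,\qquad\mathbb E|z|^2=\mathbb E\prod_j(|u_j|^2+\nu^2)\le\mathbb E|P|^2+7\nu^2.$$
So $\hat\theta$ has conditional mean $\sin(t\theta)/t$. Its conditional variance is at most
$$
\frac{k^4}{t^2L}\cdot\frac{\mathbb E|z|^2+|\mathbb Ez^2|}2\le\frac{k(k+7)}{(k+1)^2}+7k^3\nu^2. \tag{3}
$$
The conditional bias is odd in $\theta$ and at most $t^2|\theta|^3/6$ in absolute value. It has mean zero, and its mean square tends to $0$ as $L\to\infty$.

**Fisher information of a member.** By cyclic symmetry take $l=2$, so the adversary knows $a_2$ and $a_3$. The Gram determinant of the three vectors is
$$D=1-|u_1|^2-|u_2|^2-|u_3|^2+2\operatorname{Re}P.$$
The projection $y$ of $a_1$ onto the span of $a_2,a_3$ has density $(k-1)(k-2)\pi^{-2}(1-\|y\|^2)_+^{k-3}$. Here $1-\|y\|^2=D/(1-|u_2|^2)$. The map $y\mapsto(u_1,u_3)$ has real Jacobian $1-|u_2|^2$. Hence, given $(a_2,a_3)$, the pair $(u_1,u_3)$ has density
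$$
(k-1)(k-2)\pi^{-2}(1-|u_2|^2)^{2-k}D_+^{k-3}. \tag{4}
$$
The density of $u_2$ is $(k-1)\pi^{-1}(1-|u_2|^2)^{k-2}$. The joint density of $(u_1,u_2,u_3)$ is therefore $c_kD_+^{k-3}$ on $\{|u_2|<1\}$, with $c_k=(k-1)^2(k-2)/\pi^3$.

Rotate $u_1$ and $u_3$ by angles with sum $h$. In (4), this replaces $P$ by $e^{-\mathrm ih}P$. The resulting density is continuously differentiable in $h$, and its score at $h=0$ is $2(k-3)\operatorname{Im}P/D$. Write $\mathbb E_k$ for expectation in dimension $k$. By (2), the Fisher information averaged over $(a_2,a_3)$ is
$$
I_k=4(k-3)^2\,\mathbb E_k\frac{(\operatorname{Im}P)^2}{D^2}=4(k-3)^2\frac{c_k}{c_{k-2}}\mathbb E_{k-2}(\operatorname{Im}P)^2=\frac{2(k-3)}{(k-2)(k-4)}.
$$

**Rényi divergence.** Let $p_h$ be the law of $(a_2,a_3,z_1,z_3)$ when $t(\theta_1+\theta_3)=h$. Adding independent noise does not increase Fisher information, so this family has information $J\le I_k$.

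Given $(a_2,a_3)$, the density of $(z_1,z_3)$ is a mixture of Gaussians centered at $(e^{\mathrm ih}u_1,u_3)$, with $|u_1|\le1$. The likelihood ratio $\Lambda_h=dp_h/dp_0$ thus satisfies $|\log\Lambda_h|\le2|h||z_1|/\nu^2$. By $\log x\le x-1$, Taylor's theorem and $\mathbb E_{p_0}\Lambda_h=1$,
$$
D_\alpha(p_h\|p_0)\le\frac{\mathbb E_{p_0}\Lambda_h^\alpha-1}{\alpha-1}\le\frac\alpha2\,\mathbb E_{p_0}\big[(\Lambda_h-1)^2e^{\bar\alpha|\log\Lambda_h|}\big]=\frac\alpha2(J+o(1))h^2
$$
as $h\to0$. The last step is dominated convergence, since $z_1$ has Gaussian tails. The $o(1)$ does not depend on $\alpha$. Rotating $z_1$ gives the same bound for $D_\alpha(p_{h'+h}\|p_{h'})$, for every $h'$.

In $O^v$, the entry $\theta_j$ has law $\mathrm N(v,V)$. Given the three $\theta$ entries, the $L$ repetitions are independent, and their parameter $h$ differs by $-tv$ from its value under $O$. Client $2$'s tags are the same function of its own randomness under both laws. Composition of Rényi divergences gives
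$$
D_\alpha(O^v\|O)\le\frac{\alpha v^2}2\Big(\frac1V+Lt^2(I_k+o(1))\Big)=\frac{\alpha v^2}2\Big(\frac1V+\frac{k(k-3)}{(k-2)(k-4)}+o(1)\Big) \tag{5}
$$
as $L\to\infty$, uniformly for $|v|\le b$.

In (3) and (5), choose $k$ and $V$ large, then $\nu$ small, and then $L$ large. ∎

## Appendix B: Proof of Lemma 2

It suffices to treat $|\mathcal C|=C$, because a smaller coalition sees less. Consider a coordinate in which $x_i$ increases by $v$. We reproduce this change by shifting variables that the colluders do not know.

In each hidden triple $T$, choose an honest member $j$ and add $vw$ to $\theta_{T,j}$, leaving the tags unchanged. By (1), this increases $\sum_jy_{j,\mathcal A}$ by $v\mathbf 1[i\in\mathcal A]$, exactly as the input change does.

Fix $\mathcal A$. Let $c_j$ be the effect of the input change on $y_{j,\mathcal A}$, minus the effect of these shifts. The vector $c$ is supported on $\mathcal A\setminus\mathcal C$ and sums to zero. Add $(c_j-c_l)/|\mathcal A\setminus\mathcal C|$ to $r_{jl,\mathcal A}$ for all honest $j,l\in\mathcal A$. This adds exactly $c_j$ to $y_{j,\mathcal A}$.

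The views on $x'$ and $x$ are therefore the same function of the shifted and the unshifted variables, respectively. Each generator is shifted by at most $\Delta\|w\|\le b$. Data processing, independence and Lemma 1(b), summed over the $d$ coordinates, bound the divergence by
$$
\frac{\alpha\Delta^2}2\Big((1+\eta)Q\|w\|^2+O(\sigma_{\rm K}^{-2})\Big).
$$
By (1), this is at most $\alpha\rho$ for large $\sigma_{\rm K}$. ∎

**Approximate DP.** The family $p_h$ has smooth positive densities and constant finite Fisher information. It is therefore locally asymptotically normal [24, Lemma 7.6 and Theorem 7.2]: if $\sqrt L\,h_L\to h$, the log-likelihood ratio of $p_{h_L}^{\otimes L}$ to $p_0^{\otimes L}$ converges under $p_0^{\otimes L}$ to $\mathrm N(-Jh^2/2,Jh^2)$.

Let $\Lambda$ be the likelihood ratio of all shifted variables to the unshifted ones. Let $L\to\infty$ along any convergent sequence of input differences. Then $\log\Lambda$ converges in law to $\mathrm N(-\mu^2/2,\mu^2)$ for some $\mu\le\Delta/\sigma$. So the privacy profile $1-\mathbb E\min\{\Lambda,e^\varepsilon\}$ converges to that of a Gaussian mechanism with parameter $\mu$, which is at most $\delta$. The input differences lie in a compact ball, so the bound is uniform.

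## Appendix C: Proof of Proposition 1

By Lemma 1(a) and independence of the generators, the error given $\mathcal A$ is at most
$$
(1+\eta)\,d\binom N3\frac{\|\varphi(\mathcal A)\|^2}{|\mathcal A|^2}. \tag{6}
$$
If $\bar S=0$, take $\varphi=\sigma\sqrt{(1+2\eta)/Q}$ and $w=1/(Q\varphi)$. Then (1) holds, and letting $\eta\to0$ in (6) proves the claim.

Now let $\bar S\ge1$. The weights must compensate for the hidden triples lost to stragglers, without depending on $\mathcal C$. Put $\beta=3\bar S/(N\tau(N))<1$, and define vectors indexed by triples:
$$
e_{\mathcal S}(T)=\frac{\mathbf 1[T\cap\mathcal S\neq\emptyset]}{\beta^{1/4}\sqrt Q},\qquad f_{\mathcal C}(T)=\frac{\beta^{1/4}\,\mathbf 1[T\text{ is hidden}]}{\sqrt Q}.
$$
At most $\bar S\binom{N-1}2=\beta Q$ triples meet $\mathcal S$. So both vectors have squared norm at most $\sqrt\beta$, and $\langle e_{\mathcal S},f_{\mathcal C}\rangle=1-Q(\mathcal A)/Q$.

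Let $\Xi(y)=\bigoplus_{\ell\ge0}y^{\otimes\ell}$. Summing geometric series gives
$$
\|\Xi(e_{\mathcal S})\|^2,\ \|\Xi(f_{\mathcal C})\|^2\le\frac1{1-\sqrt\beta},\qquad\langle\Xi(e_{\mathcal S}),\Xi(f_{\mathcal C})\rangle=\frac Q{Q(\mathcal A)}.
$$
For $\lambda\in(0,1)$ and $c^2=(1+2\eta)\sigma^2/(Q(1-\sqrt\beta))$, set
$$
\varphi(\mathcal A)=c\Big(\frac1{\sqrt{1-\lambda}},-\frac{\mathbf 1_{\mathcal S}}{\sqrt\lambda}\Big)\otimes\Xi(e_{\mathcal S}),\qquad w=\frac1{cQ}\big(\sqrt{1-\lambda},\sqrt\lambda\,\mathbf 1_{\{i\}}\big)\otimes\Xi(f_{\mathcal C}).
$$
The first tensor factors have inner product $\mathbf 1[i\in\mathcal A]$, and that of $w$ has norm $1$. Hence (1) holds. Identify $\mathbb R^m$ with the span of the finitely many vectors $\varphi(\mathcal A)$, and project $w$ onto it. This preserves (1).

By (6), the error is at most
$$
\frac{(1+\eta)(1+2\eta)\,d\sigma^2}{(N-\bar S)^2\,\tau(N)(1-\sqrt\beta)^2}\Big(\frac1{1-\lambda}+\frac{\mathbb ES}\lambda\Big).
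$$
The infimum of the last factor over $\lambda$ is $(1+\sqrt{\mathbb ES})^2$. Let $\eta\to0$. ∎

## Appendix D: Proof of Lemma 3

We may assume that $F$ has an edge. If $F$ has a loop at $v$, or if every edge contains $v$, the event forces $v\notin\mathcal C$. Its probability is then at most $1-C/M$. If $F$ contains a triangle, the event allows at most one colluder in it, so the probability is at most $\tau=\tau(M)$.

Otherwise $F$ has two disjoint edges. If these are its only edges, the event allows at most one colluder among their four endpoints. The probability is again at most $\tau$.

In the remaining case, add any third edge of $F$. Inclusion–exclusion gives the probability that none of the three edges lies inside $\mathcal C$.

- For a path with three edges, it is $1-3q_2+2q_3=\tau$.
- For a two-edge path and a disjoint edge, it is $\tau-(q_3-2q_4+q_5)$.
- For three disjoint edges, it is $\tau-2(q_3-2q_4+q_5)-(q_4-2q_5+q_6)$.

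The quantity $q_j-2q_{j+1}+q_{j+2}$ is the probability that $j$ given clients collude and two other given clients do not. It is nonnegative, so each value is at most $\tau$. ∎

## Appendix E: Proof of Proposition 2

Fix a private protocol with finite error $\mathcal E$. Letting $\alpha\downarrow1$ shows that neighboring views have KL divergence at most $\rho$. For random vectors write $\langle U,U'\rangle=\mathbb E[U^\top U']$, with norm $\|\cdot\|$. We consider only sets $\mathcal A$ of positive probability.

**Step 1: Random inputs.** Let $X$ be uniform on $[-B,B]^{Nd}$. Let $G_1,\dots,G_N$ be independent of $X$ and of each other, each uniform on $\{\pm\Delta/\sqrt d\}^d$. Run the protocol on $W=X+G$. Below, $o(1)$ refers to $B\to\infty$. Put
$$
Z_{\mathcal A}=|\mathcal A|\hat x_{\mathcal A}-\sum_{j\in\mathcal A}X_j,\qquad Z'_{\mathcal A}=Z_{\mathcal A}-\sum_{j\in\mathcal A}G_j .
$$
Then $Z'_{\mathcal A}$ is the error in the sum on input $W$. Its norm is bounded as $B\to\infty$, and it is conditionally independent of $G$ given $W$.

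We have $\mathbb E[G\mid W]=0$ whenever $W\in(-B+\Delta,B-\Delta)^{Nd}$, an event of probability $1-o(1)$. Hence $\langle Z'_{\mathcal A},G_i\rangle=o(1)$, and
$$
\langle Z_{\mathcal A},G_i\rangle=\Delta^2\mathbf 1[i\in\mathcal A]+o(1),\qquad\mathbb E_{\mathcal A}\frac{\|Z_{\mathcal A}\|^2}{|\mathcal A|^2}\le\mathcal E+\Delta^2\,\mathbb E\frac1{N-S}+o(1). \tag{7}
$$
From now on, regard $X$ as part of $R_\emptyset$ and $G_i$ as part of $R_{\{i\}}$.

**Step 2: What privacy implies.** For $|\mathcal C|=C$ and $i\notin\mathcal C$, let $\psi_{\mathcal C,i}=\mathbb E[G_i\mid\text{view}]$. We have
$$I(G_i;\text{view})\le I\big(G_i;\text{view}\mid X,(G_j)_{j\ne i}\big)\le\rho .$$
The second inequality follows by comparing with the view obtained when client $i$ has input $X_i$.

The vector $G_i$ is sub-Gaussian with variance proxy $\Delta^2/d$. By the Donsker–Varadhan inequality, a posterior with mean $\psi$ has divergence at least $d\|\psi\|_2^2/(2\Delta^2)$ from the prior. Averaging gives
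$$
\|\psi_{\mathcal C,i}\|^2\le\frac{2\rho\Delta^2}d=\frac{\Delta^4}{d\sigma^2}. \tag{8}
$$

**Step 3: The colluders remove noise.** For $\mathcal C\subseteq\mathcal A$, define
$$
U=\mathbb E\big[Z_{\mathcal A}\mid R_\emptyset,\ (R_e)_{e\cap(\mathcal A\setminus\mathcal C)\ne\emptyset}\big],\qquad U'=\mathbb E\big[U\mid R_\emptyset,\ (R_e)_{e\cap\mathcal C\neq\emptyset}\big],
$$
and let $H_{\mathcal A,\mathcal C}=U-U'$.

The variable $U$ is a function of the view. To compute it, the adversary keeps the uploads of $\mathcal A\setminus\mathcal C$ fixed. It resamples those colluder seeds that no member of $\mathcal A\setminus\mathcal C$ knows, recomputes the colluders' uploads, and averages the resulting values of $Z_{\mathcal A}$. The variable $U'$ is also a function of the view.

For $i\notin\mathcal C$, the variable $U'$ is independent of $G_i$. If $i\in\mathcal A\setminus\mathcal C$, then $\langle U,G_i\rangle=\langle Z_{\mathcal A},G_i\rangle$. If $i\notin\mathcal A$, then $\langle U,G_i\rangle=0$. By (7),
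$$
\langle H_{\mathcal A,\mathcal C},\psi_{\mathcal C,i}\rangle=\langle H_{\mathcal A,\mathcal C},G_i\rangle=\Delta^2\mathbf 1[i\in\mathcal A]+o(1). \tag{9}
$$

**Step 4: How much noise remains.** Given $R_\emptyset$, the variable $Z_{\mathcal A}$ is a function of the independent seeds that meet $\mathcal A$. Its Hoeffding decomposition is an orthogonal sum $Z_{\mathcal A}=\sum_FZ_F$ over sets $F$ of these seeds. Conditioning on $R_\emptyset$ and a set of seeds keeps $Z_F$ if that set contains $F$, and sends $Z_F$ to zero otherwise.

So $Z_F$ appears in $H_{\mathcal A,\mathcal C}$ exactly when every $e\in F$ meets $\mathcal A\setminus\mathcal C$ and some $e\in F$ is disjoint from $\mathcal C$. This is the event of Lemma 3 for the graph $\{e\cap\mathcal A:e\in F\}$ on $\mathcal A$. For uniform $\mathcal C\subseteq\mathcal A$, orthogonality gives
$$
\mathbb E_{\mathcal C}\|H_{\mathcal A,\mathcal C}\|^2\le\gamma(|\mathcal A|)\,\|Z_{\mathcal A}\|^2. \tag{10}
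$$

**Step 5: Averaging over stragglers.** Draw $\mathcal S$, and then draw $\mathcal C$ uniformly inside $\mathcal A$. By symmetry, given $\mathcal C$, the size $S$ still has law $g$, and $\mathcal S$ is a uniform set of that size among the $n$ honest clients. For $|\mathcal S|=s$, put
$$
\omega(\mathcal S)=\frac{g(s)}{\binom ns(N-s)^2\gamma(N-s)}=\frac{g(s)}{\binom ns(N-s)(n-s)\kappa(N-s)}.
$$
By (10),
$$
\mathbb E_{\mathcal A}\frac{\|Z_{\mathcal A}\|^2}{|\mathcal A|^2}\ge\mathbb E_{\mathcal C}\sum_{\mathcal S\subseteq\mathcal N\setminus\mathcal C}\omega(\mathcal S)\|H_{\mathcal A,\mathcal C}\|^2, \tag{11}
$$
where the sum runs over sets with $g(|\mathcal S|)>0$.

Fix $\mathcal C$. Let $\mathsf M$ be the matrix with entries $\sqrt{\omega(\mathcal S)}\,\mathbf 1[i\notin\mathcal S]$, whose columns are indexed by the honest clients $i$. The matrix $\mathsf M^\top\mathsf M$ has constant diagonal and constant off-diagonal entries. Its eigenvalues are
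$$
\frac1n\,\mathbb E\frac{n-S}{(N-S)\kappa(N-S)}\qquad\text{and}\qquad\frac1{n(n-1)}\,\mathbb E\frac S{(N-S)\kappa(N-S)},
$$
with multiplicities $1$ and $n-1$. Hence the nuclear norm satisfies $\|\mathsf M\|_*^2=n\Gamma(\kappa)$.

By (9), $\Delta^2\mathsf M+o(1)$ is the matrix of inner products between the vectors $\sqrt{\omega(\mathcal S)}H_{\mathcal A,\mathcal C}$ and the vectors $\psi_{\mathcal C,i}$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms. With (8), this gives
$$
\Delta^4n\Gamma(\kappa)-o(1)\le\frac{n\Delta^4}{d\sigma^2}\sum_{\mathcal S}\omega(\mathcal S)\|H_{\mathcal A,\mathcal C}\|^2 .
$$
Substitute this into (11), apply (7), and let $B\to\infty$. ∎
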